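# Learning the average task in high dimensions: How far can a few samples per task go?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic goal in meta-learning and panel data analysis is to learn the mean regression vector of a population of tasks. This is well understood when each task has more samples than dimensions, or when the regression vectors are independent of the covariate distributions. We determine what is possible when neither holds. For Gaussian linear tasks with unknown, task-specific covariances and $m\ll d$ samples each, the minimax error is, with its exact asymptotic constant, the worst-case error of $L$ optimally tuned gradient steps. Each further step multiplies the required number of tasks by $d/m$, and no number of tasks gives more than $m$ steps. A polynomial-time estimator attains this error, and it needs only one label per task.

## 1 INTRODUCTION

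Many data sets consist of a large number of small tasks, such as users, devices or hospitals. If each task is a linear regression with its own vector $\theta\in\mathbb R^d$, the first thing to learn about the population is the mean $\mu=\mathbb E\theta$. In meta-learning, $\mu$ is the center towards which new tasks are regularized (Denevi et al., 2018, 2019). In econometrics, its coordinates are the average partial effects (Chamberlain, 1982).

The standard guarantees for estimating $\mu$ rest on one of two conditions. The first is that the number $m$ of samples per task exceeds $d$, so that one can average the per-task least-squares solutions (Chamberlain, 1992; Pesaran and Smith, 1995). Graham and Powell (2012) reach the boundary case $m=d$. The second is that $\theta$ is independent of the covariates of its task, so that the tasks can be pooled (Bai et al., 2021; Konobeev et al., 2021; Wang and Honorio, 2021).

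Neither condition is natural for small tasks with many features, since users who respond differently also tend to see different inputs. Kong et al. (2020) list task-dependent covariances as an open challenge for meta-learning from small tasks. It has long been known that $\mu$ can fail to be identified in short panels (Chamberlain, 1982). But to our knowledge, neither the size of this ambiguity nor the number of tasks needed for a given accuracy is known, even for well-conditioned Gaussian designs. We therefore ask:

<p align="center"><i>How accurately can the average task be learned when every task has its own unknown covariance and fewer samples than dimensions?</i></p>

Let $\varepsilon_L$ be the worst-case error of $L$ optimally tuned gradient steps on a quadratic with condition number $\kappa$. Our answer has three parts.

- We give an estimator that reaches error close to $\varepsilon_L$ from order $(d/m)^{L}$ fully labeled tasks, for any fixed $L\le m$ (Section 3.2 and Theorem 1). It can also work with a single label per task.
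- We prove that this number of tasks is necessary. In polynomial scalings, the minimax error is a staircase with steps $\varepsilon_1,\varepsilon_2,\dots$ (Theorem 2 and Corollary 1).
- We prove that the staircase ends at $\varepsilon_m$. For $d\gg m^2$, two populations can generate *exactly* the same distribution of data while their means are $(2-o(1))\varepsilon_m$ apart, and no larger gap is possible (Theorem 3).

## 2 SETTING AND NOTATION

A *task* is a triple $(\Sigma,\theta,\sigma)$. It generates i.i.d. samples
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,\theta\rangle+\sigma\xi,$$
with independent noise $\xi\sim\mathcal N(0,1)$. An *environment* is a distribution $\pi$ over tasks. For a known $\kappa>1$, let $\mathcal P$ be the set of environments with
$$I_d\preceq\Sigma\preceq\kappa I_d\ \text{ almost surely},\qquad \mathbb E\|\theta\|^2\le1,\qquad \mathbb E\sigma^2\le1 .$$
The dependence between $\Sigma$, $\theta$ and $\sigma$ is arbitrary. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

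We draw $T$ tasks independently from $\pi$. From each we observe $m$ covariate vectors, of which the first $n\ge1$ are labeled. The supervised case is $n=m$. For $1\le J\le d$, let $\mu_{[J]}$ denote the first $J$ coordinates of $\mu=\mathbb E_\pi\theta$. We study the minimax error
$$\mathfrak M=\inf_{\hat\mu}\sup_{\pi\in\mathcal P}\Big(\mathbb E\|\hat\mu-\mu_{[J]}\|^2\Big)^{1/2}.$$

**Example 1 (Learning a common mean).** Let $J=d$. The mean minimizes $h\mapsto\mathbb E\|\theta-h\|^2$, the quantity that controls the transfer risk bounds for regularization towards $h$ (Denevi et al., 2019). Using $\hat\mu$ instead increases it by $\|\hat\mu-\mu\|^2$.

**Example 2 (Average partial effect).** Let $J=1$. The first covariate is a treatment, the others are controls, and $\mu_1$ is the average effect across tasks.

Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$, and define
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_L=\frac{2\rho^L}{1+\rho^{2L}},\qquad q_L(z)=\varepsilon_L\,\mathrm{Ch}_L\!\Big(\frac{\kappa+1-2z}{\kappa-1}\Big).$$
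Then $q_L(0)=1$ and $\max_{[1,\kappa]}|q_L|=\varepsilon_L$. No polynomial of degree $L$ with value one at zero has a smaller maximum. Thus $\varepsilon_L$ is the best worst-case contraction of $L$ gradient steps with fixed step sizes (Nemirovski and Yudin, 1983).

## 3 TWO ESTIMATORS

### 3.1 Naive approach: pooling the tasks

Least squares on the pooled data converges to $(\mathbb E\Sigma)^{-1}\mathbb E[\Sigma\theta]$, which in general is not $\mu$. A penalty does not repair this. To see why, we pair opposite regression vectors with different covariances, a device also used by Wegel et al. (2025) against regularized sums of regression losses.

Let $\sigma=1$, and let $(\Sigma,\theta)$ be $(I,e_1)$ with probability $\kappa/(\kappa+1)$ and $(\kappa I,-e_1)$ otherwise. Then $\mathbb E[\Sigma\theta]=0$ and $\mu=\varepsilon_1e_1$. Negating $\theta$ negates $\mu$ but leaves the pooled population loss unchanged. Any rule that sees only this loss has error at least $\varepsilon_1=(\kappa-1)/(\kappa+1)$, however large $m$ is.

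### 3.2 A two-stage polynomial estimator

No single task can be solved accurately when $m\ll d$. However, averaging over tasks removes variance, so it is enough to solve each task with small bias. Write $1-q_L(\kappa z)=\sum_{l=1}^La_lz^l$.

**Definition 1.** Fix $1\le L\le m$. In each task, form $L$ consecutive disjoint batches of size $b=\lfloor m/L\rfloor$.

**Stage 1: Labels.** Let $\hat g$ be the average of $y_ix_i$ over the labeled points of the first batch.

**Stage 2: Covariates.** Let $\hat\Sigma_j$ be the average of $x_ix_i^\top$ over batch $j$. Let $A_l$ be the product of $\hat\Sigma_2/\kappa,\dots,\hat\Sigma_l/\kappa$, averaged over all $(l-1)!$ orders, with $A_1=I$. Set
$$\hat\theta=\frac1\kappa\sum_{l=1}^La_lA_l\,\hat g .$$
The estimator $\hat\mu^{L}$ is the average of $\hat\theta$ over the $T$ tasks.

The batches are independent given the task, so
$$\mathbb E[\hat\theta\mid\Sigma,\theta,\sigma]=\theta-q_L(\Sigma)\theta. \tag{1}$$
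A recursion over subsets of batches, as in color-coding (Alon et al., 1995), computes $\hat\theta$ in time $O(2^Lmd)$. This is polynomial, since we only use $L=O(1+\log(nT))$.

## 4 THEORETICAL GUARANTEES

We first bound the error of $\hat\mu^L$. We then prove two lower bounds, one for a limited number of tasks and one for an unlimited number, and combine them. All proofs are in Appendix B.

### 4.1 Upper bound

**Theorem 1.** *There is a universal constant $C$ such that for all $1\le L\le m\le d$ and $\pi\in\mathcal P$,*
$$\mathbb E\big\|\hat\mu^L_{[J]}-\mu_{[J]}\big\|^2\le\varepsilon_L^2+\frac4T+C^L\,\frac{J}{nT}\Big(\frac dm\Big)^{L-1}.$$

Each extra degree shrinks the bias by about $\rho$ and inflates the variance by order $d/m$. A linear-time variant needs only fourth moments, at the cost of replacing $d/m$ by $Ld/m$ (Remark B.1).

### 4.2 Tightness and minimax lower bounds

The next result shows that every estimator faces the same trade-off.

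**Theorem 2.** *For every $\kappa>1$ and $\delta\in(0,1)$ there is a constant $C_0$ with the following property. If $d\ge C_0m$, $1\le L\le m$ and*
$$\frac{nT}{J}\le\Big(\frac d{C_0m}\Big)^{L},$$
*then $\mathfrak M\ge(1-\delta)^L\varepsilon_L$.*

Our estimator stops at degree $m$ because it runs out of independent samples. One might hope to go further, since the higher moments of a single Gaussian sample already contain all powers of $\Sigma$. In high dimensions they give no improvement, even with infinitely many tasks.

**Theorem 3.** *Let $d\ge4m+1$. There are $\pi_+,\pi_-\in\mathcal P$ under which $m$ labeled samples from a random task have exactly the same distribution, and*
$$\frac{\mu_1(\pi_+)-\mu_1(\pi_-)}2\ \ge\ \frac{\varepsilon_m}{(1+C_\kappa\, m/\sqrt d)^2},$$
*where $C_\kappa$ depends only on $\kappa$. The right side is therefore a lower bound on $\mathfrak M$ for all $T$, $n$ and $J$.*

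By (1) with $L=m$, the left side can never exceed $\varepsilon_m$. So the constant is exact when $d\gg m^2$, and the exponential rate $\rho^m$ is exact for all $d>4m$.

The proof makes the *multiplicities* of the eigenvalues of $\Sigma$ random. An algebraic identity, valid for $m$ samples, shows that a slight change in the law of these multiplicities can exactly mask a shift of $\mu$.

Some ambiguity remains until $m$ reaches $d$.

**Proposition 1.** *The distribution of the data determines $\mu$ for every $\pi\in\mathcal P$ if and only if $m\ge d$.*

### 4.3 Application to Examples 1 and 2

For $nT\ge J$ and $d>m$, define
$$\alpha=\frac{\log(nT/J)}{\log(d/m)}.$$

**Corollary 1.** *Fix $\kappa>1$.*

1. *(Sample complexity.) Let $L\ge2$ and $\varepsilon_L<\varepsilon<\varepsilon_{L-1}$. There is $C=C(\kappa,\varepsilon)$ such that the following holds for $d\ge Cm$. If $m<L$, then $\mathfrak M>\varepsilon$ for every $T$. If $m\ge L$, the least $T$ with $\mathfrak M\le\varepsilon$ is within a factor $C$ of*
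$$1+\frac Jn\Big(\frac dm\Big)^{L-1}.$$
2. *(Exact error.) If $d/m\to\infty$, $T\to\infty$ and $\alpha\to\alpha_*\in(0,\infty)\setminus\mathbb N$, then*
$$\mathfrak M=(1+o(1))\,\varepsilon_{\min\{m,\lceil\alpha_*\rceil\}}.$$
3. *(All accuracies.) For every $\eta\in(0,1)$ there is $C=C(\kappa,\eta)$ such that for $d\ge Cm$, $nT\ge J$ and $\ell=\min\{m,\alpha\}$,*
$$C^{-1}\big(\rho^{(1+\eta)\ell}+T^{-1/2}\big)\le\mathfrak M\le C\big(\rho^{(1-\eta)\ell}+T^{-1/2}\big).$$

For large $\kappa$ and small $\varepsilon$, the degree in part 1 is $L\approx\frac12\sqrt\kappa\log(2/\varepsilon)$. The iteration complexity of accelerated gradient descent thus appears twice: as the least number of samples per task, and as the exponent of the number of tasks.

For a concrete case, take $\kappa=9$, $\varepsilon=0.1$ and bounded $m$, so that $L=5$. Both examples then need five samples per task. Example 1 needs order $d^5$ tasks, and Example 2 needs order $d^4$. If the covariances were known, averaging $\Sigma^{-1}\hat g$ would need only $O(d)$ and $O(1)$ tasks.

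### 4.4 The role of unlabeled data

The limiting error $\varepsilon_m$ depends on the number of covariate vectors and not on the number of labels. One labeled and $m-1$ unlabeled points reach the same limit as $m$ labeled points, and the number of labels enters $\alpha$ only through the product $nT$. In contrast, each additional covariate vector lowers the limit by a factor of about $\rho$.

## 5 RELATED WORK

Our model is the correlated random coefficient model of panel econometrics, with i.i.d. Gaussian regressors within each unit. The work of Chamberlain (1992), Arellano and Bonhomme (2012) and Graham and Powell (2012) allows more general regressors but needs $m\ge d$. Bounds on average effects that shrink exponentially in $m$ are known for discrete regressors (Chernozhukov et al., 2013). Davezies et al. (2021) obtain such bounds for logit models using Chebyshev polynomials. Tian et al. (2017) study a similar limit for populations of coins. These results do not treat an unknown high-dimensional covariance.

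In machine learning, Gao and Sener (2020) and Charles and Konečný (2021) show that joint training and local update methods converge to covariance-weighted means. Jain et al. (2024) allow heterogeneous inputs when many batches share the same regression vector. For shared subspaces, Zhang et al. (2024) whiten each task using order $d$ samples, and Niu et al. (2024) place the structural assumption on $\Sigma\theta$ instead of $\theta$.

The closest techniques come from estimating the explained variance in a single regression. Kong and Valiant (2018) combine unbiased estimates of $\theta^\top\Sigma^l\theta$ by polynomial approximation, and Definition 1 follows this principle. Products of independent sample Hessians also appear in Agarwal et al. (2017). Kong and Valiant (2018) and Verzelen and Gassiat (2018) prove lower bounds under unknown covariance by matching moments, a method used for other functionals by Cai and Low (2011). The Chebyshev instance in Lemma A.1 is classical in the complexity of quadratic minimization (Nemirovski and Yudin, 1983). What we add is the exact error for a population of tasks and the exact indistinguishability of Theorem 3.

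## 6 CONCLUSIONS & FUTURE WORK

We determined how well the mean of many small regression tasks can be learned under arbitrary dependence between coefficients and covariances. In high dimensions, $m$ samples per task are worth $m$ gradient steps, and each step multiplies the required number of tasks by $d/m$.

Our quantitative lower bounds need $d$ to exceed a constant multiple of $m$. Closer to $d=m$ we prove only non-identifiability. The environments of Theorem 3 have task-specific noise levels, and we do not know whether its constant changes under a common noise level. It would also be interesting to treat higher moments of $\theta$ and non-quadratic losses.

## A PRELIMINARIES

We use the following standard facts (see Wainwright, 2019).

- **(A.1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$. A standard Gaussian $D\times k$ matrix has norm above $\sqrt D+\sqrt k+t$ with probability at most $e^{-t^2/2}$.
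- **(A.2)** If $X\in\mathbb R^{m\times D}$ has i.i.d. $\mathcal N(0,S)$ rows, then with probability at least $1-2e^{-z}$,
$$\|XX^\top-\operatorname{tr}(S)I_m\|\le C\|S\|\big(\sqrt{D(m+z)}+m+z\big).$$
This is Bernstein's inequality for $\|X^\top v\|^2$ over a net of unit vectors $v$.
- **(A.3)** Decreasing the covariance of a centered Gaussian cannot decrease the probability of a symmetric convex set (Anderson, 1955).
- **(A.4)** The squared Hellinger distance $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$ is subadditive over products and satisfies $\mathrm{TV}^2\le \mathsf H^2\le\mathrm{KL}$. For centered Gaussians with covariances $S,S'\succeq I/4$, the symmetrized KL divergence gives
$$\mathsf H^2\le\tfrac12\operatorname{tr}\big(S'^{-1}(S-S')S^{-1}(S-S')\big)\le8\|S-S'\|_F^2.$$

Both main lower bounds start from the following instance.

**Lemma A.1.** *For every $L\ge1$ there are a unit vector $\theta^\circ\in\mathbb R^{L+1}$ with $\theta^\circ_1=\varepsilon_L$ and a symmetric matrix $\Sigma^\circ$ with spectrum in $[1,\kappa]$ such that*
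$$\Sigma^\circ=\begin{pmatrix}\Sigma^\circ_{11}&\beta^\top\\ \beta&\Lambda\end{pmatrix},\qquad\Sigma^\circ\theta^\circ=\begin{pmatrix}0\\ \gamma\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L),$$
*and the following hold.*

1. *$\lambda_i\in[1,\kappa]$, $\|\beta\|,\|\gamma\|\le\kappa$, and $\sum_i\beta_i\gamma_i\lambda_i^l=0$ for $0\le l\le L-2$.*
2. *There are $\lambda_0\in[1,\kappa]$ and $c_0,\dots,c_L$ with $\beta_i\gamma_i=c_i(\lambda_i-\lambda_0)$ for $i\ge1$ and $\sum_{i\ge1}|c_i|\le\kappa\sqrt L$, such that $\sum_{i=0}^Lc_ip(\lambda_i)=0$ for every polynomial $p$ of degree below $L$.*

*Proof.* Let $z_0<\dots<z_L$ be the points of $[1,\kappa]$ with $q_L(z_j)=(-1)^j\varepsilon_L$. Let $w$ be the probability vector with $w_j\propto(z_j\prod_{i\ne j}|z_j-z_i|)^{-1}$. A divided difference on $L+1$ points vanishes on polynomials of degree below $L$, so
$$\sum_j(-1)^jw_jz_j^l=0\qquad(1\le l\le L).$$
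Since $q_L(0)=1$, it follows that $\sum_j(-1)^jw_j=\sum_j(-1)^jw_jq_L(z_j)=\varepsilon_L$.

Take $\Sigma^\circ=\operatorname{diag}(z_j)$ and $\theta^\circ=((-1)^j\sqrt{w_j})_j$. Express them in an orthonormal basis whose first vector is $(\sqrt{w_j})_j$ and whose other vectors diagonalize the remaining block. Then $\theta_1^\circ=\varepsilon_L$, and $(\Sigma^\circ)^l\theta^\circ$ has first coordinate zero for $1\le l\le L$. By induction, this vector equals $(0,\Lambda^{l-1}\gamma)$. For $l\ge2$ its first coordinate is also $\beta^\top\Lambda^{l-2}\gamma$. This gives the identities in part 1, and the bounds follow from the spectrum of $\Sigma^\circ$.

For part 2, pick $j$ with $w_j\ge1/(L+1)$ and set $\lambda_0=z_j$. The corresponding unit eigenvector is $(\sqrt{w_j},f)$, and it satisfies $\sqrt{w_j}\beta_i=(\lambda_0-\lambda_i)f_i$. Put $c_i=-\gamma_if_i/\sqrt{w_j}$ and $c_0=-\sum_{i\ge1}c_i$. By Cauchy–Schwarz, $\sum_{i\ge1}|c_i|\le\kappa\sqrt{(1-w_j)/w_j}\le\kappa\sqrt L$. Finally, $\sum_{i=0}^Lc_i(\lambda_i-\lambda_0)^l$ vanishes for $l=0$ by the choice of $c_0$, and for $1\le l<L$ by part 1. ∎

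## B DEFERRED PROOFS

### B.1 Proof of Theorem 1

We separate the bias, the variance between tasks and the variance within a task. By (1), the bias has norm at most $\varepsilon_L$. The variance between tasks contributes at most $\mathbb E\|\theta-q_L(\Sigma)\theta\|^2/T\le4/T$. It remains to show that for a fixed task and a unit vector $v$,
$$\operatorname{Var}(v^\top\hat\theta)\le C^L\,\frac{\|\theta\|^2+\sigma^2}n\Big(\frac dm\Big)^{L-1}. \tag{2}$$
We use the following lemma, proved below.

**Lemma B.1.** *For unit vectors $v,v'$ and $l\le L$, we have $\operatorname{Var}(v^\top A_lv')\le C^L(d/m)^{L-1}/d$.*

Summing over a basis of vectors $v'$ and using $\|\mathbb EA_l\|\le1$ gives $\mathbb E\|A_l^\top v\|^2\le C^L(d/m)^{L-1}$. The covariance of $yx$ is $(\theta^\top\Sigma\theta+\sigma^2)\Sigma+\Sigma\theta\theta^\top\Sigma$, and $\hat g$ averages $\min\{n,b\}\ge n/(2L)$ points. Hence
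$$\|\operatorname{Cov}\hat g\|\le4L\kappa^2(\|\theta\|^2+\sigma^2)/n.$$
As $A_l$ and $\hat g$ are independent,
$$\operatorname{Var}(v^\top A_l\hat g/\kappa)\le\kappa^{-2}\|\operatorname{Cov}\hat g\|\;\mathbb E\|A_l^\top v\|^2+\operatorname{Var}(v^\top A_l\Sigma\theta/\kappa).$$
Since $n\le d$, both terms are bounded by the right side of (2).

It remains to bound the coefficients. Let $r_1,\dots,r_L\in[1,\kappa]$ be the roots of $q_L$. Its leading coefficient has absolute value
$$\prod_jr_j^{-1}=\frac{\varepsilon_L}2\Big(\frac4{\kappa-1}\Big)^L\le\Big(\frac{4\rho}{\kappa-1}\Big)^L\le\Big(\frac4\kappa\Big)^L.$$
Thus $\sum_l|a_l|\le\prod_j(1+\kappa/r_j)\le8^L$. The triangle inequality for standard deviations gives (2). ∎

*Proof of Lemma B.1.* Write $\hat\Sigma_j/\kappa=M+E_j$ with $M=\Sigma/\kappa$. Expanding gives $v^\top A_lv'=\sum_{S\subseteq\{2,\dots,l\}}F_S$. Here $F_S$ is the average, over all orders, of the word that has $E_j$ for $j\in S$ and $M$ elsewhere. The $F_S$ are uncorrelated, and $F_\emptyset$ is constant.

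Fix $S$ with $|S|=r\ge1$. By Wick's formula,
$$\mathbb E[(E_j)_{pq}(E_j)_{p'q'}]=(M_{pp'}M_{qq'}+M_{pq'}M_{qp'})/b.$$
So the expected product of two words is $b^{-r}$ times a sum over the $2^r$ ways of gluing the index slots of corresponding factors $E_j$. Each summand has one trace of a power of $M$ for every closed loop, and two further factors of absolute value at most one. It is therefore at most $d^{\#\text{loops}}$ in absolute value.

The first word defines a perfect matching $\mathfrak m$ of the $2r$ slots: pair neighboring slots of consecutive factors $E_j$, and pair the two outermost slots. The second word and the gluing define a matching $\mathfrak m'$ in the same way. Closed loops are cycles of $\mathfrak m\cup\mathfrak m'$ that avoid the outermost pairs, so there are at most $\mathrm{cyc}(\mathfrak m\cup\mathfrak m')-1$ of them.

The order of $S$ in the second word is uniform over $r!$ possibilities. This order and the gluing are determined by $\mathfrak m'$ and the leftmost slot, so each $\mathfrak m'$ arises at most $2r$ times. Wick's formula for the $r$-th moment of $\chi^2_d$ gives
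$$\sum_{\mathfrak m'}d^{\mathrm{cyc}(\mathfrak m\cup\mathfrak m')}=d(d+2)\cdots(d+2r-2).$$
Using $b\ge m/(2L)$, $r\le L-1\le d$ and $(2L)^r/r!\le e^{2L}$, we obtain
$$\mathbb EF_S^2\le\frac{2r\,(3d)^{r-1}}{r!\,b^r}\le\frac{2Le^{2L}}{d}\Big(\frac{3d}m\Big)^{L-1}.$$
Summing over at most $2^L$ sets $S$ finishes the proof. ∎

### B.2 Proof of Theorem 2

We take many copies of Lemma A.1, give each a sign, and hide all but their first coordinates in random directions. The law of these directions is chosen so that the data are conditionally Gaussian. We then apply Assouad's method. The constants $c,C$ depend only on $\kappa$ and $\delta$, and $C_0$ is chosen last.

**Step 1: The environments.** Write $\rho(\cdot)$ and $\varepsilon_L(\cdot)$ to show the dependence on the condition number. Fix $a\in(1,\kappa)$ with $a^{-1/2}\rho(\kappa/a)\ge\sqrt{1-\delta}\,\rho(\kappa)$. Then
$$\varepsilon':=a^{-1/2}\varepsilon_L(\kappa/a)\ge(1-\delta)^{L/2}\varepsilon_L .$$
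Apply Lemma A.1 with $\kappa/a$ in place of $\kappa$, and multiply $\Sigma^\circ$ by $a$. Its spectrum now lies in $[a,\kappa]$, and part 1 of the lemma still holds.

For a small constant $\zeta>0$, set
$$J_0=\min\{J,\lfloor\zeta d/L\rfloor\},\qquad k=J_0L,\qquad D=d-J_0.$$
For large $C_0$ we have $J_0\ge\zeta J/(2L)$, $D\ge d/2$ and $k/D\le2\zeta$.

Let $\Sigma^\oplus$ be the direct sum of $J_0$ copies of $\Sigma^\circ$. For $s\in\{\pm1\}^{J_0}$, let $\theta^s=(aJ_0)^{-1/2}\bigoplus_js_j\theta^\circ$. Order the coordinates as $(u,w)\in\mathbb R^{J_0}\times\mathbb R^k$, where $u$ collects the first coordinates of the copies. For $Z\in\mathbb R^{D\times k}$, put $\bar Z=\operatorname{diag}(I_{J_0},Z)$ and $B=(\Sigma^\oplus)^{-1}-I/\kappa\succeq0$. Define a task by
$$\Sigma(Z)=\big(I_d/\kappa+\bar ZB\bar Z^\top\big)^{-1},\qquad\theta=\bar Z\theta^s,\qquad\sigma=1 .$$
We always have $\Sigma(Z)\preceq\kappa I$ and $\theta_j=s_j\varepsilon'/\sqrt{J_0}$ for $j\le J_0$. On the event $\mathcal G=\{\|Z\|^2\le a\}$ we also have $\|\theta\|\le1$ and $\Sigma(Z)\succeq I$, because $\|B\|\le1/a-1/\kappa$.

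Let $N_h$ be the law of $Z$ with i.i.d. $\mathcal N(0,h/D)$ entries. Let $\tau(Z)$ be the average of the last $D$ diagonal entries of $\Sigma(Z)$. Since $\Sigma(Z)$ acts as $\kappa I$ on $\{0\}\times\ker Z^\top$, we have $\kappa(1-k/D)\le\tau\le\kappa$. By continuity, we can choose $h\in[1,(1-k/D)^{-1}]$ with
$$h\,\mathbb E_{N_h}\tau=\kappa.$$
We draw $Z$ from the tilted law $\nu(dZ)\propto\det\Sigma(Z)^{m/2}N_h(dZ)$, which does not depend on $s$. We condition on $\mathcal G$ only in Step 4.

Write the $m$ covariate vectors as the rows of $(U,X)\in\mathbb R^{m\times J_0}\times\mathbb R^{m\times D}$, and let $W=XZ$. Let $y\in\mathbb R^m$ contain all labels, observed or not. The tilt cancels the Gaussian normalizing constant. So the density of $(Z,X,U,y)$ is proportional to
$$\exp\Big(-\frac{D\|Z\|_F^2}{2h}-\frac{\|X\|_F^2}{2\kappa}-\frac12\sum_{i=1}^m\Big[\frac{\|u_i\|^2}\kappa+(u_i,w_i)^\top B(u_i,w_i)+\big(y_i-\langle\theta^s,(u_i,w_i)\rangle\big)^2\Big]\Big). \tag{3}$$

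**Step 2: Concentration.** Integrating $y$ and $U$ out of (3) leaves a positive semidefinite quadratic form in each $w_i$. Hence, given $X$, the matrix $Z$ is a centered Gaussian with covariance at most that of $N_h$. By (A.3) and (A.1), for small $\zeta$,
$$\nu(\mathcal G^c)\le N_h(\mathcal G^c)\le e^{-cd}. \tag{4}$$

Let $P$ be the projection on the last $D$ coordinates. The gradient of $\tau$ is a block of $-\frac2D\Sigma P\Sigma\bar ZB$. Since $\Sigma\bar ZB\bar Z^\top\Sigma\preceq\Sigma$, its Frobenius norm is at most $C/\sqrt d$. By (A.1),
$$N_h(|\tau-\kappa/h|>t)\le2e^{-ct^2d^2}.$$
The weight $\det(\Sigma(Z)/\kappa)^{m/2}$ is at most one, and it is at least $\kappa^{-md/2}$ on $\mathcal G$. Therefore $d\nu/dN_h\le2\kappa^{md/2}$, and for all $z\ge0$,
$$\nu\Big(|\tau-\kappa/h|>C\sqrt{(m+z)/d}\Big)\le4e^{-z}.$$

Put $G=hXX^\top/D$ and $\Delta=\|G/\kappa-I_m\|$. Applying (A.2) given $Z$, we find that $\min\{\Delta,1\}\le C\sqrt{(m+z)/d}$ with probability at least $1-6e^{-z}$. Since $L\le m$ and $d\ge C_0m$, this gives
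$$\mathbb E\min\{\Delta,1\}^{2L}\le(Cm/d)^L,\qquad\mathbb P(\Delta>1/4)\le6e^{-cd}. \tag{5}$$

**Step 3: Flipping one sign.** Let $\Gamma_s$ be the covariance of $(u,w,y)$ under the task $(\Sigma^\oplus,\theta^s,1)$. It satisfies $\Gamma_s^{-1}\preceq3I$. The square bracket in (3) is the quadratic form of $\Gamma_s^{-1}-\Pi/\kappa$, where $\Pi$ projects on $w$. For fixed $X$ and $Z\sim N_h$, the columns of $W$ are i.i.d. $\mathcal N(0,G)$. So under (3), given $X$, the triple $(U,W,y)$ is a centered Gaussian with precision matrix
$$I_m\otimes\Gamma_s^{-1}+(G^{-1}-I_m/\kappa)\otimes\Pi .$$

Suppose $\Delta\le1/4$. Every eigenvalue $e$ of $G^{-1}-I/\kappa$ then satisfies $|e|\kappa\le2\Delta\le1/2$. In the corresponding eigendirection, the covariance is
$$(\Gamma_s^{-1}+e\Pi)^{-1}=\Gamma_s-e\,(\Gamma_s)_{\cdot w}\big(I+e(\Gamma_s)_{ww}\big)^{-1}(\Gamma_s)_{w\cdot}\ \succeq\ I/4 .$$
By the direct sum structure, its $(u,u)$ and $(y,y)$ entries do not depend on $s$. Its $(u_j,y)$ entry is
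$$-\frac{s_j\,e}{\sqrt{aJ_0}}\sum_{i=1}^L\frac{\beta_i\gamma_i}{1+e\lambda_i}=-\frac{s_j\,e}{\sqrt{aJ_0}}\sum_{i=1}^L\frac{\beta_i\gamma_i(-e\lambda_i)^{L-1}}{1+e\lambda_i}.$$
The equality holds because part 1 of Lemma A.1 cancels the first $L-1$ terms of the geometric series. This entry is at most $2\kappa(2\Delta)^L/\sqrt{J_0}$ in absolute value.

Thus flipping $s_j$ changes only the conditional covariance between the $n$ observed labels and the $j$-th column of $U$. The change has rank at most $n$ and norm at most $4\kappa(2\Delta)^L/\sqrt{J_0}$. The law of $X$ does not depend on $s$. By (A.4) and (5), the two laws of the data of one task satisfy
$$\mathsf H^2\le\frac n{J_0}\Big(\frac{Cm}d\Big)^L+12e^{-cd}.$$

**Step 4: Conclusion.** Let $\pi_s\in\mathcal P$ be the environment obtained by conditioning $\nu$ on $\mathcal G$. By (4), this changes the law of $T$ tasks by at most $Te^{-cd}$ in total variation. For sign vectors that differ in one place, the hypothesis on $T$ gives
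$$\mathrm{TV}\le\Big(\frac{2L}\zeta\Big(\frac C{C_0}\Big)^L+12Te^{-cd}\Big)^{1/2}+2Te^{-cd}.$$
The hypothesis also gives $\log T\le\log d+m\log(d/m)\le2d(\log C_0)/C_0$. Hence $\mathrm{TV}\le\delta$ for large $C_0$.

For densities $p_\pm$, any estimator $f$ and any $t$,
$$\frac12\int\big[p_+(f-t)^2+p_-(f+t)^2\big]\ge t^2\int\min\{p_+,p_-\}=t^2(1-\mathrm{TV}).$$
Apply this with $t=\varepsilon'/\sqrt{J_0}$ to each of the first $J_0$ coordinates, and average over $s$. We get $\mathfrak M^2\ge(1-\delta)\varepsilon'^2\ge(1-\delta)^{2L}\varepsilon_L^2$. ∎

### B.3 Proof of Theorem 3

We construct a signed measure on tasks whose mixture of data distributions is exactly zero. Up to a small remainder, it is a difference of two environments with first mean coordinates close to $\pm\varepsilon_m$. We use Lemma A.1 with $L=m$. All constants, including those in $O(\cdot)$, depend only on $\kappa$.

**Step 1: A family of tasks.** Let $D=d-1$ and $K=\lfloor D/(2m)\rfloor-1$. Then $K\ge1$ and $d\le6mK$. For $\mathbf k\in\{1,\dots,K+1\}^m$, split the last $D$ covariates into groups $0,\dots,m$. Group $i\ge1$ has size $N_i=2k_i$, and group $0$ has size $N_0=D-2\sum_ik_i\ge0$.

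For $t=(t_0,t_1,\dots,t_m)\in\mathbb R\times(-1,1)^m$, define the covariance of $(x,y)$ as follows. All entries not listed are zero.

- Every covariate in group $i$ has variance $\lambda_i$, and $x_1$ has variance $\Sigma^\circ_{11}$.
- For $i\ge1$, the first covariate of group $i$ has covariance $\beta_i$ with $x_1$ and $\gamma_it_i$ with $y$.
- For $i\ge1$, the second covariate of group $i$ has covariance $\gamma_i\sqrt{1-t_i^2}$ with $y$.
- $\operatorname{Cov}(x_1,y)=t_0$ and $\operatorname{Var}(y)=V+\frac12$, where $V=\theta^{\circ\top}\Sigma^\circ\theta^\circ$.

The matrix $\Sigma$ is the direct sum of $\Sigma^\circ$ and a diagonal matrix, so its spectrum lies in $[1,\kappa]$. The first coordinate of $\theta=\Sigma^{-1}\operatorname{Cov}(x,y)$ is
$$\theta_1=e_1^\top(\Sigma^\circ)^{-1}(t_0,\gamma_1t_1,\dots,\gamma_mt_m). \tag{6}$$
It is linear in $t$ and does not depend on $\mathbf k$. With $\mathbf 1=(0,1,\dots,1)$, it equals $s\varepsilon_m$ at $t=s\mathbf 1$.

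If $|s|\le1-2\delta$ and $\|t-s\mathbf 1\|_\infty\le\delta$, then
$$\|\theta\|^2=s^2+(1-s^2)\|\Lambda^{-1}\gamma\|^2+O(\delta),$$
$$\sigma^2=\operatorname{Var}(y)-\theta^\top\Sigma\theta=\tfrac12+(1-s^2)(V-\gamma^\top\Lambda^{-1}\gamma)+O(\delta).$$
The lower right block of $(\Sigma^\circ)^{-1}$ dominates $\Lambda^{-1}$, so $0\le V-\gamma^\top\Lambda^{-1}\gamma\le\kappa$. Hence there is $\delta_0(\kappa)\le1/4$ such that, for $\delta\le\delta_0$, all these parameters define valid tasks with $\sigma>0$ and
$$\max\{\|\theta\|^2,\sigma^2\}\le\begin{cases}C&\text{always},\\ 1+C\delta&\text{if }|s|=1-2\delta.\end{cases} \tag{7}$$

Finally, apply a Haar-distributed orthogonal matrix to the last $D$ covariates, the same one for all samples of the task. This preserves $\theta_1$, $\|\theta\|$, $\sigma$ and the spectrum of $\Sigma$. Let $\Phi_{\mathbf k,t}$ be the characteristic function of $m$ labeled samples, averaged over this matrix.

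**Step 2: An exact identity.** Define $\mathcal D_0=c_0\partial_{t_0}$ and $\mathcal D_i=\partial_{t_i}+c_i\partial_{t_0}$ for $i\ge1$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\mathbb Z^m$, and let $\mathbf e_0=0$. We prove the next lemma after the main argument.

**Lemma B.2.** *For $\mathbf k\in\{2,\dots,K+1\}^m$ and all $t$ as above,*
$$\sum_{i=0}^m\mathcal D_i\Phi_{\mathbf k-\mathbf e_i,t}=0.$$

**Step 3: The signed measure.** Let $\eta_i$ be the law of $\mathbf k-\mathbf e_i$ for uniform $\mathbf k\in\{2,\dots,K+1\}^m$. Then $\|\eta_i-\eta_0\|_1=2/K$ for $i\ge1$. Let $\varphi$ be the product of $m+1$ copies of the density $\delta^{-1}\cos^2(\pi z/(2\delta))$ on $[-\delta,\delta]$. With $s_*=1-2\delta$, set
$$\psi(t)=\int_{-s_*}^{s_*}\varphi(t-s\mathbf 1)\,ds,\qquad\nu=-\sum_{i=0}^m\eta_i\otimes\mathcal D_i\psi(t)\,dt .$$
Integration by parts and Lemma B.2 give $\int\Phi_{\mathbf k,t}\,d\nu=0$.

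Since $\sum_ic_i=0$, the operator $\sum_i\mathcal D_i$ is the derivative in direction $\mathbf 1$. Writing $\varphi_\pm=\varphi(\cdot\mp s_*\mathbf 1)$, we get
$$\nu=\eta_0\otimes\varphi_+-\eta_0\otimes\varphi_-+\nu',\qquad\nu'=-\sum_{i=1}^m(\eta_i-\eta_0)\otimes\mathcal D_i\psi .$$
Each partial derivative of $\psi$ has $L^1$ norm at most $4/\delta$. Therefore
$$\|\nu'\|_1\le\frac{8}{K\delta}\sum_{i=1}^m(1+|c_i|)\le2f,\qquad f:=\frac{8\kappa m}{K\delta}.$$
Each $\eta_i-\eta_0$ has total mass zero. So $\nu'$ integrates to zero every function that does not depend on $\mathbf k$, including $1$ and $\theta_1$. In particular, its positive and negative parts $\nu'_\pm$ have a common mass $f'\le f$. Define the environments
$$\pi_\pm=\frac{\eta_0\otimes\varphi_\pm+\nu'_\pm}{1+f'} .$$
Their difference is $\nu/(1+f')$, so they generate the same distribution of data. By (6), their first mean coordinates differ by $2s_*\varepsilon_m/(1+f')$.

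**Step 4: Normalization.** By (7), both $\mathbb E\|\theta\|^2$ and $\mathbb E\sigma^2$ are at most $R^2=1+C\delta+C\min\{f,1\}$ under $\pi_\pm$. Dividing $y$ by $R$ puts both environments in $\mathcal P$. Half the gap between their means is then at least
$$\frac{(1-2\delta)\,\varepsilon_m}{(1+f)R}.$$
Let $a=\sqrt{m/K}\le\sqrt6\,m/\sqrt d$, and take $\delta=\min\{a,\delta_0\}$. The last display is at least $\varepsilon_m/(1+Ca)$ if $a\le\delta_0$, and at least $\varepsilon_m/(Ca^2)$ otherwise. Both cases give the claimed bound. An estimator has the same law under $\pi_+$ and $\pi_-$, so its error under one of them is at least half the gap. ∎

*Proof of Lemma B.2.* Fix the frequencies $\omega,\omega'\in\mathbb R^m$ that correspond to the first covariate and to the label. Let $A\in\mathbb R^{m\times D}$ be the frequency for the other covariates. For a positive definite $m\times m$ matrix $H$, consider the transform
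$$\tilde\Phi_{\mathbf k,t}(H)=\int\Phi_{\mathbf k,t}(\omega,A,\omega')\,e^{-\operatorname{tr}(HAA^\top)/2}\,dA .$$
The weight is invariant under $A\mapsto AO$ for orthogonal $O$, so the Haar average can be dropped. The integral then factors over the columns of $A$.

Put $R_i=(H+\lambda_iI)^{-1}$. A covariate of group $i$ that has covariance $p$ with $x_1$ and $p'$ with $y$ contributes the Gaussian integral
$$(2\pi)^{m/2}\det(R_i)^{1/2}\exp\Big(\tfrac12(p\omega+p'\omega')^\top R_i(p\omega+p'\omega')\Big).$$
Within group $i\ge1$, the values $p'^2$ sum to $\gamma_i^2$ for every $t$. Hence, up to a factor that depends on neither $\mathbf k$ nor $t$,
$$\tilde\Phi_{\mathbf k,t}(H)\propto\prod_{i=0}^m\det(H+\lambda_iI)^{-N_i/2}\,\exp\Big(\sum_{i=1}^mt_i\beta_i\gamma_i\,\omega^\top R_i\omega'-t_0\,\omega^\top\omega'\Big).$$

Replacing $\mathbf k$ by $\mathbf k-\mathbf e_i$ multiplies this expression by $\det(H+\lambda_iI)/\det(H+\lambda_0I)$. By part 2 of Lemma A.1, applying $\mathcal D_i$ multiplies it by
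$$c_i\,\omega^\top\big((\lambda_i-\lambda_0)R_i-I\big)\omega'=-c_i\,\omega^\top(H+\lambda_0I)R_i\,\omega'.$$
Both statements also hold for $i=0$. So the transform of $F=\sum_i\mathcal D_i\Phi_{\mathbf k-\mathbf e_i,t}$ is a multiple of
$$\omega^\top(H+\lambda_0I)\Big(\sum_{i=0}^mc_i\operatorname{adj}(H+\lambda_iI)\Big)\omega'.$$
Because $H$ is $m\times m$, the entries of the adjugate $\operatorname{adj}(H+\lambda I)$ are polynomials in $\lambda$ of degree below $m$. By part 2 of Lemma A.1, the sum vanishes.

The $t$-derivatives of $\Phi$ grow at most polynomially in $A$, locally uniformly in $t$, which justifies differentiating under the integral. We have thus shown that the image of $F\,dA$ under $A\mapsto AA^\top$ has zero Laplace transform for all $H\succ0$. This image is therefore the zero measure. By Haar invariance, $F$ depends on $A$ only through $AA^\top$, so $F=0$ almost everywhere. By continuity, $F=0$ everywhere. ∎

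### B.4 Proof of Proposition 1

Let $m\ge d$, and let $X$ be the covariate matrix of a task. The data distribution determines $\mathbb E[y_1\mid X]=\langle x_1,\mathbb E[\theta\mid X]\rangle$. Since $\mathbb E[\theta\mid X]$ is invariant under permutations of the rows, it also determines $X\,\mathbb E[\theta\mid X]$. The matrix $X$ has rank $d$ almost surely, so $\mathbb E[\theta\mid X]$ and its mean $\mu$ are determined.

Now let $m<d$, and take $\sigma=1$. The precision matrix $\Omega$ of $(x,y)$ has $\Omega_{yy}=1$ and $\Omega_{y1}=-\theta_1$. In terms of its entries other than $\Omega_{yy}$, the tasks with $I\prec\Sigma\prec\kappa I$ and $\|\theta\|<1$ form a nonempty open set. Let $\psi\ge0$ be a nonzero smooth function with compact support in this set.

Up to a constant, the density of $m$ labeled samples is $\det(\Omega)^{m/2}e^{-\operatorname{tr}(\Omega S)/2}$, where their scatter matrix $S$ has rank at most $m$. Let $Q(S)$ be the minor with rows $(y,2,\dots,m+1)$ and columns $(1,2,\dots,m+1)$. It vanishes on all samples and does not involve $S_{yy}$. Let $\partial_{ij}$ be the multiple of $\partial/\partial\Omega_{ij}$ that multiplies $e^{-\operatorname{tr}(\Omega S)/2}$ by $S_{ij}$, and set
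$$\nu=\det(\Omega)^{-m/2}\,Q(-\partial)\psi\;d\Omega .$$
Integrating by parts shows that the $\nu$-mixture of the densities is zero. In particular, $\nu$ has total mass zero.

Next, $F=\det(\Omega)^{-m/2}$ is a positive multiple of the integral of $e^{-\operatorname{tr}(\Omega S)/2}$ over all samples. Hence $Q(\partial)F=0$. Since $\partial_{y1}\theta_1=1$, Leibniz's rule gives $Q(\partial)(\theta_1F)=Q'(\partial)F$, where $Q'$ is the principal minor on $\{2,\dots,m+1\}$. This minor is positive on almost all samples, so
$$\int\theta_1\,d\nu=\int\psi\,Q'(\partial)F\,d\Omega>0.$$
The normalized positive and negative parts of $\nu$ are two environments in $\mathcal P$ with the same data distribution and different means. ∎

### B.5 Proof of Corollary 1

**Part 1.** If $m<L$ and $d$ is large enough, Theorem 3 gives $\mathfrak M>\varepsilon$, because $\varepsilon_m\ge\varepsilon_{L-1}>\varepsilon$. Let $m\ge L$. Theorem 1 shows that the stated number of tasks suffices. For necessity, apply Theorem 2 with degree $L-1$ and with $\delta$ such that $(1-\delta)^{L-1}\varepsilon_{L-1}>\varepsilon$.

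**Part 2.** Let $L=\min\{m,\lceil\alpha_*\rceil\}$, which is bounded. The last term in Theorem 1 equals $C^L(d/m)^{L-1-\alpha}$ and tends to zero. If $m\ge\lceil\alpha_*\rceil$, then for every fixed $\delta$ the hypothesis of Theorem 2 eventually holds. Otherwise $L=m$ is bounded, and Theorem 3 gives the matching lower bound.

**Part 3.** For the upper bound, let $L=\lfloor(1-\eta)\ell\rfloor$. If $L=0$, use $\hat\mu=0$. Otherwise, the last term in Theorem 1 is at most $(C(d/m)^{-\eta})^\ell$, which is below $\rho^{2\ell}$ for large $d/m$.

For the lower bound, let $L=\max\{1,\lceil(1+\eta/3)\alpha\rceil\}$, and choose $\delta$ with $1-\delta=\rho^{\eta/3}$.

- If $L\le m$, then $\ell=\alpha$. For large $d/m$, Theorem 2 applies and gives $\mathfrak M\ge\rho^{(1+\eta/3)L}$.
- If $L>m$, then $m\le(1+\eta/3)\ell$. Theorem 3 gives $\mathfrak M\ge\rho^m/(Cm)\ge\rho^{(1+\eta/3)m}/C'$.

Since $(1+\eta/3)^2\le1+\eta$, both cases give $\mathfrak M\ge\rho^{(1+\eta)\ell}/C$.

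Finally, let $\Sigma=I$ and $\sigma=1$, and let $\theta\in\{\pm e_1\}$ equal $e_1$ with probability $\frac12\pm\frac1{4\sqrt T}$. Le Cam's two-point bound gives $\mathfrak M\ge c/\sqrt T$, even if every $\theta$ is observed. ∎
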